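\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\HH}{\mathcal H}

\begin{document}

\title{The least favourable sum of fractional Brownian motions for drift estimation has two components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear drift observed in a sum of any number of independent fractional Brownian motions with Hurst indices in $[H_1,H_2]\subset(0,1)$, and ask which sum makes the drift hardest to estimate, relative to observing the components separately. We prove that the worst sum is unique up to a factor and has exactly two components. Their indices are $H_1$ and $\min(H_2,H^*)$, where $H^*<1$ depends only on $H_1$. The maximum likelihood estimator of this two-component model is also the unique linear estimator with the best guaranteed efficiency when the Hurst index is only known to lie in $[H_1,H_2]$. The loss in variance is always below $7\%$, and below $1.3\%$ under long memory.
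\end{abstract}

\section{Introduction}

The noise that hides a trend often comes from several sources with different kinds of memory. A standard model is
\begin{equation}\label{model}
X_t=\theta t+B_t,\qquad B=\sum_{i=1}^n\sigma_iB^{K_i},\qquad t\in[0,T],
\end{equation}
where the $B^{K_i}$ are independent fractional Brownian motions (fBms) with distinct Hurst indices $K_i$, and $\sigma_i>0$. Denote by $v(B)$ the variance of the maximum likelihood estimator (MLE) of $\theta$.

Suppose for a moment that each source $\theta_it+\sigma_iB^{K_i}_t$ could be observed separately. The MLE of the total drift $\theta=\sum\theta_i$ would then have variance
\[
S(B)=\sum_{i=1}^n\sigma_i^2\,v(B^{K_i}).
\]
Observing only the sum cannot be better, so $S(B)\le v(B)$, an inequality of Stam's type \cite{Stam}. How large can $v(B)/S(B)$ be, and which sums are the worst?

For one fBm the MLE is explicit \cite{NVV}. The sum of a Wiener process and an fBm was treated in \cite{CCK}, and the sum of two fBms in \cite{M,MV}. Mishura, Ralchenko and Shklyar \cite{MRS} expressed the MLE for two fBms through the equation $(\Gamma_{H_1}+\Gamma_{H_2})h=1$, where $\Gamma_H$ is the covariance operator of fractional noise. A numerical method for this equation is given in \cite{MRY}. These papers take the two-component model as given. We show that it is the solution of an extremal problem: for every interval of admissible Hurst indices, $v(B)/S(B)$ is maximized by a sum of exactly two fBms. The rougher one always has the smallest admissible index. The other has the largest admissible index up to a threshold, and then stops moving.

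The dual problem is to choose a linear estimator when the Hurst index is unknown. For time series, Adenstedt \cite{Ad} studied the effect of a wrong memory parameter on the best linear estimator of the mean. Samarov and Taqqu \cite{ST} showed that the sample mean is at least $98\%$ efficient under long memory. Its efficiency tends to zero as $H\to0$. Procedures with estimated indices are studied in \cite{Da,AM}. These works evaluate particular estimators. We identify the optimal linear one, which to our knowledge has not been done.

The reduction of such a problem to a least favourable mixture is classical \cite{Hu,Ga}. It does not bound the number of components, which can be arbitrarily large in related maximin problems \cite{BD}. A convexity argument is not available either, since the worst index may lie inside the interval. We write the relative variance of the optimal estimator as a ratio of two Mellin transforms. One involves the autocorrelation of its weight, and the other the fixed function $(1+r^2)^{-3/2}$. We then compare the two functions by counting sign changes. The structure of the autocorrelation comes from a rotation of contours, in the spirit of \cite{CK}. Related monotonicity properties of the weight itself appear in \cite{SS}.

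Section~\ref{s:constr} constructs the minimax estimator. Section~\ref{s:main} contains the main theorem, and Section~\ref{s:appl} applies it to particular noises. The analytic work is carried out in three appendices.

\section{Construction of the minimax estimator}\label{s:constr}

By self-similarity, a change of $T$ amounts to a change of the $\sigma_i$. In the proofs we therefore take $T=2$ and identify $[0,2]$ with $[-1,1]$. Put
\[
p=2H-1,\qquad \lambda=1-H,\qquad m(p)=2^{2\lambda-1}\Gamma(\lambda)\Gamma(\lambda+1),
\]
and $\hat h(\xi)=\int h(x)e^{i\xi x}dx$. For $|p|<1$ let $\HH_p$ be the Hilbert space of real distributions supported in $[-1,1]$ that have finite norm for
\[
\langle h,k\rangle_p=\frac1{m(p)}\re\int_0^\infty\hat h(\xi)\overline{\hat k(\xi)}\,\xi^{-p}\,d\xi .
\]
On such distributions this norm is equivalent to the Sobolev norm of order $-p/2$. Thus $C_c^\infty(-1,1)$ is dense in $\HH_p$, and $\HH_p\subset\HH_q$ continuously for $p<q$.

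By the spectral representation of fBm, $\var\int h\,dB^H$ is a constant multiple of $\|h\|_p^2$. A \emph{linear unbiased estimator} is a mean-square integral $\hat\theta_h=\int h\,dX$ with $\hat h(0)=1$. If $\hat\theta$ is the one with the least variance $v$, its covariance with $B_t$ is $vt$. The Cameron--Martin formula then gives the likelihood $\exp(\theta\hat\theta/v-\theta^2/(2v))$. So $\hat\theta$ is the MLE, and it is sufficient.

For $\mu>0$ let $h_\mu$ be the probability density proportional to $(1-x^2)^{\mu-1/2}$. Then $\hat h_\mu(\xi)=\Gamma(\mu+1)(2/\xi)^\mu J_\mu(\xi)$. The Weber--Schafheitlin integral \cite[\S13.4]{Wa} gives, for $h\in\HH_p$,
\begin{equation}\label{WS}
\langle h,h_\lambda\rangle_p=\int h,\qquad
\langle h,h_{\lambda+1}\rangle_p=(\lambda+1)\int(1-2\lambda x^2)h(x)\,dx .
\end{equation}
The first identity shows that $h_\lambda$ is the weight of the MLE for $B^H$, and that
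\[
R_h(p):=\|h\|_p^2=\frac{\var\int h\,dB^H}{v(B^H)}\ge1\qquad\text{if }\hat h(0)=1,
\]
with equality only for $h=h_\lambda$.

Fix $I=[p_1,p_2]$, where $p_i=2H_i-1$ and $-1<p_1<p_2\le1$. Let $\mathcal A=\{h\in\HH_{p_1}:\hat h(0)=1\}$. Since $m(p)\sim1/(1-p)$ as $p\to1$, setting $R_h(1)=1$ makes $R_h$ continuous on $[p_1,1]$ for $h\in\mathcal A$. For probability measures $\nu$ on $I$ define
\[
V(\nu)=\inf_{k\in\mathcal A}\int R_k\,d\nu,\qquad\text{and put}\qquad
\rho=\rho(H_1,H_2)=\inf_{h\in\mathcal A}\max_IR_h .
\]
If $\nu_B$ has masses $\sigma_i^2v(B^{K_i})/S(B)$ at the points $2K_i-1\in I$, then
\begin{equation}\label{nuB}
\var\hat\theta_h=S(B)\int R_h\,d\nu_B,\qquad v(B)=S(B)V(\nu_B).
\end{equation}

\begin{lemma}\label{saddle}
The infimum defining $\rho$ is attained at a unique $h$. This $h$ is even, and $\rho=\max_\nu V(\nu)>1$. The support of any maximizer $\nu$ has at least two points and lies in $\{p\in I:R_h(p)=\rho\}$. Moreover,
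\begin{equation}\label{Euler}
\int\langle h,\psi\rangle_p\,\nu(dp)=\rho\,\hat\psi(0),\qquad\psi\in\HH_{p_1}.
\end{equation}
\end{lemma}

\begin{proof}
The functional $\max_IR_h$ is convex, lower semicontinuous and coercive, so a minimizer exists. Since the $h_\lambda$ are distinct, $\rho>1$. Strict convexity of $h\mapsto R_h(p)$ for $p<1$ gives uniqueness, and hence evenness.

The function $\int R_k\,d\nu$ is convex in $k$, and affine and continuous on the weakly compact set of measures $\nu$. The minimax theorem \cite{Fan} gives $\max V=\rho$. For a maximizer, $\rho=V(\nu)\le\int R_h\,d\nu\le\rho$. So $R_h=\rho$ on $\supp\nu$, and $h$ minimizes $\int R_k\,d\nu$, which is \eqref{Euler}. Finally, $V=1$ at point masses.
\end{proof}

We call $(h,\nu)$ an \emph{optimal pair} for $I$. The following bounds are proved in Appendix~\ref{a:bounds}.

\begin{theorem}[Size of the constant]\label{size}
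\begin{enumerate}
\item We always have $\rho<1.07$. If $H_2\ge3/4$ and $H_1$ is small enough, then $\rho>1.048$.
\item If $H_1\ge1/2$, then $\rho<1.013$. Also $\rho(1/2,3/4)<1.009<\rho(1/2,7/8)$.
\end{enumerate}
\end{theorem}

\section{The least favourable model}\label{s:main}

\begin{theorem}[Two components are the worst case]\label{main}
For every $H_1\in(0,1)$ there is $H^*=H^*(H_1)\in(H_1,1)$ with the following property. Let $H_2\in(H_1,1)$ and $T>0$, and let $\mathcal S$ be the class of all noises \eqref{model} with $n\ge1$ and $K_i\in[H_1,H_2]$. There is a unique $\sigma>0$ such that the noise
\[
B^\circ=B^{H_1}+\sigma B^{\min(H_2,H^*)}
\]
and its MLE $\hat\theta^\circ$ satisfy the statements below.
\begin{enumerate}
\item For every $B\in\mathcal S$,
\[
S(B)\le v(B)\le\rho\,S(B).
\]
The second inequality is an equality if and only if $B$ has the law of a multiple of $B^\circ$.
\item Among linear unbiased estimators, $\hat\theta^\circ$ is the unique minimizer of
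\[
\max_{H_1\le H\le H_2}\frac{\var_{B^H}\hat\theta}{v(B^H)} .
\]
For $\hat\theta^\circ$ the maximum equals $\rho$ and is attained only at $H_1$ and $\min(H_2,H^*)$.
\item Among all estimators, $\hat\theta^\circ$ is minimax:
\[
\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R,\,B\in\mathcal S}\frac{\mathsf E(\hat\theta-\theta)^2}{S(B)}
=\sup_{\theta\in\mathbb R,\,B\in\mathcal S}\frac{\mathsf E(\hat\theta^\circ-\theta)^2}{S(B)}=\rho .
\]
\end{enumerate}
\end{theorem}

The theorem rests on the next statement, whose proof occupies Appendices~\ref{a:repr} and~\ref{a:sign}.

\begin{proposition}\label{key}
Let $(h,\nu)$ be an optimal pair for $[p_1,p_2]$. If $p_1<q<p_2$ and $R_h(q)=\rho$, then $R_h(q')<\rho$ for all $q'\in(q,1)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{key}, the set $\{p\in I:R_h(p)=\rho\}$ has at most one point besides $p_1$. By Lemma~\ref{saddle} it therefore equals $\{p_1,q\}$ for some $q<1$, and this is the support of every maximizer $\nu$. If there were two maximizers, an affine combination of their equations \eqref{Euler} would give $\langle h,\psi\rangle_{p_1}=\rho\hat\psi(0)$ for all $\psi$. By \eqref{WS} this means $h=\rho h_{1-H_1}$, which contradicts $\hat h(0)=1<\rho$. So $\nu$ is unique.

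Let $p^*=2H^*-1$ be the point $q$ obtained for the interval $[p_1,1]$. If $p_2\ge p^*$, the optimal pair for $[p_1,1]$ is also optimal for $I$, so $q=p^*$. Now let $p_2<p^*$, and suppose that $q<p_2$. Proposition~\ref{key} gives $R_h\le\rho$ on all of $[p_1,1]$. Then $(h,\nu)$ is optimal for $[p_1,1]$, which forces $q=p^*>p_2$, a contradiction. Hence $q=\min(p_2,p^*)$ in both cases.

Choose $\sigma$ so that $\nu_{B^\circ}=\nu$. Then $\hat\theta^\circ=\hat\theta_h$, and statements 1 and 2 follow from \eqref{nuB} and Lemma~\ref{saddle}. By \eqref{nuB}, $\var\hat\theta^\circ\le\rho S(B)$ for all $B\in\mathcal S$. Under the noise $B^\circ$, the statistic $\hat\theta^\circ$ is sufficient and has the law $\mathcal N(\theta,\rho S(B^\circ))$. No estimator of a normal mean has maximal risk below the variance. This proves statement 3.
\end{proof}

\begin{remark}
Linearity is essential in statement 2, because a continuous path of a single fBm determines $H$. On the other hand, that statement uses only covariances, so it also holds for non-Gaussian noises with the covariance of fBm, with $v$ the least variance of a linear unbiased estimator. We do not have closed formulas for $\rho$, $\sigma$ and $H^*$.
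\end{remark}

\section{Application to particular noises}\label{s:appl}

\subsection{The model with two fractional Brownian motions}

The noise in \cite{MRS} is $B^{H_1}+B^{H_2}$, with unit intensities. As $T$ runs through $(0,\infty)$, the ratio of the two masses of $\nu_B$, which is proportional to $T^{2(H_2-H_1)}$, takes every positive value once. This gives the following role to the estimator constructed there.

\begin{corollary}
If $H_2\le H^*(H_1)$, there is exactly one horizon $T$ at which the MLE for the noise $B^{H_1}+B^{H_2}$ has the best guaranteed efficiency over $H\in[H_1,H_2]$ among linear unbiased estimators. If $H_2>H^*(H_1)$, there is no such horizon.
\end{corollary}

\subsection{Long memory of unknown strength}

\begin{corollary}
Among all sums of independent fBms with indices in $[1/2,1)$, the ratio $v(B)/S(B)$ is maximal exactly for the multiples of one mixed fBm $W+\sigma B^{H^*}$, where $W$ is a Wiener process and $3/4<H^*<1$. The MLE for this noise has variance less than $1.013\,v(B)$ under every such sum $B$.
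\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $H_1=1/2$ and $H_2$ close to 1. The constant $\rho(1/2,H_2)$ does not depend on $H_2\ge H^*$, so Theorem~\ref{size} gives $H^*>3/4$. The last claim follows from $\var\hat\theta^\circ\le\rho S(B)\le\rho v(B)$.
\end{proof}

By Cheridito's theorem \cite{Ch}, this least favourable long-memory noise is a semimartingale.

\appendix

\section{Bounds for the constant}\label{a:bounds}

Here we prove Theorem~\ref{size}. Put $\delta=\mu-\lambda>-1/2$. The Weber--Schafheitlin integral of $J_\mu^2$ and Euler's product give
\[
R_{h_\mu}(p)=\frac{\Gamma(\mu+1)^2\,\Gamma(2\delta+1)}{\Gamma(\lambda+1)\Gamma(\delta+1)^2\Gamma(\mu+\delta+1)}
=\prod_{n\ge1}\Bigl(1+\frac{\lambda\delta^2(2n+\mu+\delta)}{n(n+2\delta)(n+\mu)^2}\Bigr).
\]
This is a continuous-time counterpart of the calculations in \cite{Ad}. It follows that $\log R_{h_\mu}\le s_\mu L$, where
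\[
s_\mu=\sum_{n\ge1}\frac1{n(n+\mu)^2},\qquad
L=\lambda\delta^2\Bigl(2+\frac{(\mu-3\delta)_+}{1+2\delta}\Bigr).
\]
We have $s_{4/5}<0.43$, and $s_\mu<0.67$ for $\mu\ge2/5$. Treating $\delta\ge\mu/3$ and $\delta\le\mu/3$ separately, we get $L\le8\mu^3/27$ for $0\le\delta\le\mu\le1$.

Take $\mu=4/5$. For $\lambda\le\mu$ we obtain $R_{h_\mu}<1.068$. For $\mu\le\lambda\le1$ every factor of the product increases with $\lambda$, and its value at $\lambda=1$ is $16/15$. Hence $\rho<1.07$.

Take $\mu=2/5$ and $\lambda\le1/2$. For $\delta<0$ we have $L<0.015<8\mu^3/27$. Hence $R_{h_\mu}<1.013$.

Take $\mu=0.41$ and $1/4\le\lambda\le1/2$. On the ranges $[-0.09,0]$, $[0,\mu/3]$ and $[\mu/3,0.16]$ of $\delta$, the quantity $L$ is at most $0.0115$, $0.0124$ and $0.0128$ respectively. Hence $\rho(1/2,3/4)<1.009$.

For the lower bounds let $h$ be optimal and $m_2=\int x^2h$. By \eqref{WS}, the element $h_{\lambda+1}-h_\lambda$ is orthogonal to $h_\lambda$ and has squared norm $\lambda/(\lambda+2)$. Bessel's inequality gives
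\[
\rho\ge R_h(p)\ge1+\ell(\lambda)^2\Bigl(\frac1{1+\lambda}-2m_2\Bigr)^2,\qquad
\ell(\lambda)=(1+\lambda)\sqrt{\lambda(\lambda+2)} .
\]
Eliminating $m_2$ between two admissible values $\lambda,\lambda'$, we find
\[
\sqrt{\rho-1}\ge\frac{|(1+\lambda)^{-1}-(1+\lambda')^{-1}|}{\ell(\lambda)^{-1}+\ell(\lambda')^{-1}} .
\]
The right-hand side exceeds $0.095$ at $(1/2,1/8)$ and $0.22$ at $(1,1/4)$. \qed

\section{Autocorrelation of the optimal weight}\label{a:repr}

From now on $(h,\nu)$ is an optimal pair and $f=\hat h$. The function $f$ is even, entire and real on the real axis, and $|f(\xi)|\le C(1+|\xi|)^Ne^{|\im\xi|}$. Put
\[
w(\xi)=\int\xi^{-p}\,\frac{\nu(dp)}{m(p)},\qquad\re\xi\ge0,\ \xi\ne0 .
\]
Since $\supp\nu$ is compact in $(-1,1)$, we have $\re w(\xi)\ge c\,w(|\xi|)$ with $c>0$.

\subsection{An auxiliary analytic function}

\begin{lemma}\label{U}
There is a function $U$, analytic in the upper half-plane, continuous in its closure and real on the imaginary axis, such that
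\[
|U(\xi)|\le C(1+|\xi|)^Ne^{-\im\xi},\qquad
\im U(\xi)=\tfrac12\xi w(\xi)f(\xi)\quad(\xi>0).
\]
The function $M(s)=f(is)U(is)$ is positive and decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $u$ be the real odd distribution with $\hat u(\xi)=i\xi w(|\xi|)f(\xi)$. Equation \eqref{Euler}, applied to derivatives of test functions, shows that $u=0$ on $(-1,1)$. Also, $u$ is the convolution of $h$ with a kernel that is smooth off the origin and, with all its derivatives, is $O(|x|^{\bar p-2})$ at infinity. Here $\bar p=\max\supp\nu<1$. So the part $u_+$ of $u$ on $[1,\infty)$ is the sum of a compactly supported distribution and an integrable function. The function $U=\hat u_+$ has the stated regularity and bound, and $\hat u=2i\im U$ on the real axis.

Let $\psi\in C_c^\infty(-1,1)$ be even. Its convolution with $\sgn(x)e^{-s|x|}$ is a Schwartz function, equal to $\hat\psi(is)\sgn(x)e^{-s|x|}$ near $\supp u$. Pairing it with $u$ and using Parseval's identity gives
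\[
\hat\psi(is)U(is)=\frac1\pi\int_0^\infty\frac{\xi^2}{\xi^2+s^2}\,\hat\psi(\xi)f(\xi)w(\xi)\,d\xi .
\]
Let $\psi\to h$ in $\HH_{p_1}$. The last claim follows.
\end{proof}

\subsection{Representation by a Laplace transform}

Define the normalized autocorrelation, an even distribution supported in $[-2,2]$, by
\[
A(r)=\frac2\rho\,(h*h)(r)=\frac2{\pi\rho}\int_0^\infty f(\xi)^2\cos(\xi r)\,d\xi .
\]
Put $a=-A'$ on $(0,2)$, and $a=0$ on $(2,\infty)$.

The function $-\im w(is)=\int s^{-p}\sin(\pi p/2)\,\nu(dp)/m(p)$ is strictly decreasing in $s>0$. If $\nu$ charges both half-axes, this function has a single zero $s_0$, and we set $\kappa=s_0^2$. If $\supp\nu\subset[0,1)$, it is positive, and we set $\kappa=\infty$. If $\supp\nu\subset(-1,0]$, it is negative, and we set $\kappa=0$. On $(0,2)$ let
\[
b=\kappa a-a''\quad(\kappa<\infty),\qquad b=a\quad(\kappa=\infty).
\]

\begin{lemma}\label{Lap}
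On $(0,2)$, the function $b$ is the two-sided Laplace transform of a nonzero positive measure. In particular, $a$ and $b$ are real analytic, $b$ is positive and log-convex, and $(\partial+3)^2b\ge0$, where $\partial=d/dr$. If $\kappa=\infty$, then $r^2a(r)$ is nondecreasing on $(0,2)$.
\end{lemma}

\begin{proof}
Let $\Pi(\xi)=\kappa+\xi^2$ if $\kappa<\infty$, and $\Pi=1$ otherwise. Put $E(\xi)=U(\xi)/(i\xi w(\xi))$ in the first quadrant. For $\xi>0$ we have $f=E+\bar E$, so $f^2=2fE-E^2+\bar E^2$. Hence, as distributions on $(0,2)$,
\[
b(r)=\frac2{\pi\rho}\im\int_0^\infty\Pi\,\xi f^2e^{i\xi r}d\xi
=\frac4{\pi\rho}\im\int_0^\infty\Pi\,\xi\bigl(fEe^{i\xi r}-E^2\cos\xi r\bigr)d\xi .
\]
Integrate against a test function supported in $(0,2)$. By the bounds on $f$ and $U$, the resulting integrand decays faster than any power in the first quadrant. Near the origin it is $O(|\xi|^{\varepsilon-1})$ for some $\varepsilon>0$. Indeed, either $\nu$ charges $(0,1)$ and $|w|\ge c|\xi|^{-\varepsilon}$ there, or $\Pi=\xi^2$ and $|w|\ge c|\xi|^{|p_1|}$. We may therefore rotate the contour to $\xi=is$, and obtain
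\begin{equation}\label{rep}
b(r)=\frac4{\pi\rho}\int_0^\infty\Pi(is)\Bigl(M(s)\im\frac1{w(is)}\,e^{-sr}
+\frac{U(is)^2}s\im\frac1{w(is)^2}\cosh sr\Bigr)ds .
\end{equation}
Since $\re w(is)>0$, both imaginary parts have the sign of $-\im w(is)$. By the choice of $\kappa$, this is the sign of $\Pi(is)$. The first assertion follows.

If $\kappa=\infty$, then $w$ is a Stieltjes function, so $1/w$ is a complete Bernstein function \cite[Ch.~6--7]{SSV}. That is, $1/w(\xi)=c_0+c_1\xi+\int\xi(\xi+t)^{-1}\tau(dt)$ with $c_0,c_1,\tau\ge0$. Consequently $\alpha(s)=M(s)s^{-1}\im(1/w(is))$ is nonincreasing. Up to a constant, $r^2$ times the first term of \eqref{rep} is $\int_0^\infty t\,\alpha(t/r)e^{-t}dt$, which is nondecreasing in $r$. The second term of \eqref{rep} is positive and increasing.
\end{proof}

\subsection{The Mellin transform}

Introduce the comparison functions
\[
g(r)=(1+r^2)^{-3/2},\qquad\gamma=-g',\qquad D=A-g,\qquad\phi=a-\gamma .
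\]
The reason for this choice is the identity
\begin{equation}\label{cq}
c(q):=\int_0^\infty r^q\gamma(r)\,dr=\frac2\pi\,\Gamma(1+q)\cos\frac{\pi q}2\;m(q),\qquad|q|<1 .
\end{equation}
Both sides equal $2\pi^{-1/2}\Gamma(1+\frac q2)\Gamma(\frac{3-q}2)$, by the beta integral and the reflection and duplication formulas.

\begin{lemma}\label{Mel}
Let $P(r)=\sum\alpha_ir^{q_i}$ with $q_i\in[p_1,1)$. If $p_1>0$, assume also that $P(2)=0$. Then
\begin{equation}\label{mel}
\int_0^\infty P\phi\,dr=\sum\alpha_i\,c(q_i)\Bigl(\frac{R_h(q_i)}\rho-1\Bigr).
\end{equation}
If $\kappa<\infty$, then $A$ is absolutely continuous, $A(0)=R_h(0)/\rho$, and $0\le a(0+)<\infty$.
\end{lemma}

\begin{proof}
Suppose first that $p_1\le0$, which is always so if $\kappa<\infty$. Then $h\in L_2$. So $A$ is continuous, vanishes on $[2,\infty)$, and has its maximum $R_h(0)/\rho$ at $0$. If $\kappa=\infty$, then $a>0$. If $\kappa<\infty$, then $a+\kappa\int_0^rA$ has second derivative $-b$ and is concave. In that case $a$ is bounded above and $a(0+)$ exists, and $A\le A(0)$ forces $a(0+)\ge0$. In both cases $a$ is integrable, and $\int a=A(0)$. Fubini's theorem gives
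\[
\int_0^\infty r^qa\,dr=
\begin{cases}q\int_0^\infty r^{q-1}A(r)\,dr,&q>0,\\[2pt]
|q|\int_0^\infty r^{q-1}(A(0)-A(r))\,dr,&q<0.\end{cases}
\]
By the formula for the Fourier transform of a power, the right-hand side equals
\begin{equation}\label{Riesz}
\frac2{\pi\rho}\,\Gamma(1+q)\cos\frac{\pi q}2\int_0^\infty f^2\xi^{-q}d\xi=c(q)\frac{R_h(q)}\rho .
\end{equation}
For $q<0$ this is Tonelli's theorem. For $q>0$ one writes $r^{q-1}$ as a mixture of Gaussian functions, which is legitimate because $A$ is integrable and bounded below near $0$. Together with \eqref{cq}, this proves \eqref{mel}.

Now let $p_1>0$, so that $\kappa=\infty$. The primitive $\frac2{\pi\rho}\int f^2\xi^{-1}\sin(\xi r)\,d\xi$ of $A$ is continuous, and it is concave on $(0,2)$. Hence $A$ is an integrable function, decreasing on $(0,2)$. As before, $q\int r^{q-1}A\,dr$ is finite and equals \eqref{Riesz}. Monotonicity gives $r^qA(r)\to0$ as $r\to0$, and $(2-r)A(r)\to0$ as $r\uparrow2$. So $\int Pa=\int P'A$ when $P(2)=0$, and \eqref{mel} follows.
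\end{proof}

\section{Sign changes}\label{a:sign}

We prove Proposition~\ref{key} by contradiction. Suppose that $R_h(q')\ge\rho$ for some $q'\in(q,1)$. Take $q_1=p_1$, $q_2=q$, $q_3\in(q,\min(q',p_2))$ and $q_4=q'$. Then $q_1<q_2<q_3<q_4$ and
\begin{equation}\label{alt}
R_h(q_1)\le\rho,\quad R_h(q_2)\ge\rho,\quad R_h(q_3)\le\rho,\quad R_h(q_4)\ge\rho .
\end{equation}
Call $P=\sum_1^4\alpha_ir^{q_i}$ \emph{alternating} if $\alpha_1,\alpha_3\ge0\ge\alpha_2,\alpha_4$. For such $P$ the right-hand side of \eqref{mel} is nonpositive. It suffices to find an alternating $P$ with $\int P\phi>0$, and with $P(2)=0$ if $p_1>0$.

We use Descartes' rule for real exponents: the number of positive zeros of a sum of powers, counted with multiplicity, is at most the number of sign changes of its coefficients. Throughout, $t=r^2$ and $y=1+t$.

For $\kappa<\infty$ put
\[
\beta=\kappa\gamma-\gamma''=3ry^{-9/2}Q,\qquad Q=\kappa y^2-20y+35 .
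\]
Then $\kappa\phi-\phi''=b-\beta$ on $(0,2)$, and $\phi(0+)\ge0$. The maximum principle for $\kappa-\partial^2$ yields the following.

\begin{itemize}
\item[(MP)] Every component of $\{\phi<0\}$ with right end in $(0,2)$ contains a point where $b<\beta$. Every component of $\{\phi>0\}$ with both ends in $(0,2)$ contains a point where $b>\beta$.
\end{itemize}

Suppose that $\{\beta>0\}\cap(0,r_0)$ is an interval on which $\beta$ is log-concave, where $r_0\le2$. Since $b$ is log-convex, $\{b<\beta\}\cap(0,r_0)$ is then an interval. By (MP), $\phi$ cannot take the signs $-,+,-,+$ at four successive points of $(0,r_0)$.

\subsection{The cases $\kappa=\infty$ and $\kappa\le13/5$}

We claim that there are $0\le z_1\le z_2\le z_3\le2$ such that $\phi$ has, in the weak sense, the signs $+,-,+,-$ on the four intervals into which they divide $(0,\infty)$.

Let $\kappa=\infty$. We have $(\log\gamma)''=-(1+7t-4t^2)/(ty^2)<0$ for $t\le3/2$, while $r^2\gamma$ decreases for $t\ge3/2$. By Lemma~\ref{Lap}, $\log(a/\gamma)$ is convex up to $r=\sqrt{3/2}$ and increasing from there to $2$. So $\{\phi<0\}\cap(0,2)$ is an interval, and the claim holds with $z_3=2$.

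Let $\kappa\le13/5$. Then $Q$ is convex in $y$, positive at $y=1$, negative at $y=3$ and nonpositive at $y=5$. So on $(0,2)$ we have $\beta>0$ exactly when $y<y_1$, for some $y_1<3$. There $Q$ is the product of $y_1-y$ and a positive concave function of $r$. Since $t<2$,
\[
(\log\beta)''\le-\frac1t+\frac{9(t-1)}{y^2}-\frac2{y_1-y}\le-\frac1t+1-1<0 .
\]
Thus $\phi$ does not take the signs $-,+,-,+$ in $(0,2)$. As $\phi=-\gamma<0$ on $(2,\infty)$, the claim follows.

If the $z_i$ are positive and distinct, take $P\ne0$ vanishing at them. By Descartes' rule these zeros are simple, there are no others, and we can choose the sign so that $P$ is alternating. Then $P\phi\ge0$. In the degenerate cases we perturb the $z_i$, keeping $z_3=2$ if $\kappa=\infty$. We normalize by $\sum|\alpha_i|=1$ and pass to a limit. In all cases $\int P\phi\ge\int_2^\infty|P|\gamma>0$, as required.

\subsection{The case $13/5<\kappa<\infty$}

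Here we do not bound the number of sign changes of $\phi$. We use the estimate $\rho<1.07$ instead. The measure $\nu$ charges both half-axes, so $0\in I$ and $D(0)\le0$. We need the following inequalities, which are verified in Section~\ref{a:elem}.

\begin{lemma}\label{elem}
Let $13/5<\kappa<\infty$. Then
\begin{enumerate}
\item[(a)] $\beta$ is positive and log-concave on $(0,2/3]$;
\item[(b)] $(\partial+3)^2\beta\le\frac32\kappa$ on $[2/3,2]$;
\item[(c)] $0.934/r-\frac12-g(r)\ge\frac14(\frac54-r)$ on $[1,2]$.
\end{enumerate}
\end{lemma}

\emph{Step 1: a lower bound for $D$ on $[1,2]$.} For $1\le r\le2$, periodization and the Cauchy--Schwarz inequality give
\[
A(0)+2A(r)=\sum_{n\in\mathbb Z}A(nr)=\frac2\rho\int_0^r\Bigl(\sum_nh(x+nr)\Bigr)^2dx\ge\frac2{\rho r}.
\]
Since $A(0)\le1$ and $1/\rho>0.934$, part (c) yields
\begin{equation}\label{Dlow}
D(r)\ge\tfrac14\bigl(\tfrac54-r\bigr),\qquad1\le r\le2 .
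\end{equation}
In particular, $D(1)\ge1/16$. As $\phi=-D'$, we get $\int_0^1\phi<0<\int_1^2\phi$.

\medskip
\emph{Step 2: there are $0\le z_1<z\le1$ such that}
\begin{equation}\label{pattern}
\phi\ge0\ \text{on }(0,z_1),\qquad\phi\le0\ \text{on }(z_1,z),\qquad D\ge0\ \text{on }[z,1].
\end{equation}
By (a) and (MP), $\phi$ does not change sign near $0$. It is analytic on $(0,2)$ and negative somewhere in $(0,1)$. So we can choose $z_1<z$ with the first two properties, such that either $z=1$ or $\phi>0$ just to the right of $z$. Only the case $z<1$ needs an argument. It is enough to show that $\phi(r)\ge-r/8$ on $(z,1)$, for then
\[
D(r)=D(1)+\int_r^1\phi\ge\frac1{16}-\frac{1-r^2}{16}\ge0 .
\]

Let $(r_1,r_2)$ be a component of $\{\phi<0\}$ with $z<r_1<1$. Then $r_2<2$, because $\int_1^2\phi>0$. By (MP), $b-\beta$ is negative at a point of $(z_1,z)$ and positive at a point of $(z,r_1)$. So there is $\zeta<r_1$ with $b(\zeta)=\beta(\zeta)$ and $b'(\zeta)\ge\beta'(\zeta)$.

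Put $r_0=\max(\zeta,2/3)$. If $\zeta<2/3$, then $b/\beta$ is nondecreasing on $[\zeta,r_0]$, by (a) and the log-convexity of $b$. In either case $b\ge\beta$ on $[\zeta,r_0]$, and the function
\[
\chi=\frac{\beta(r_0)}{b(r_0)}\,b-\beta\le b-\beta
\]
satisfies $\chi(r_0)=0$ and $\chi'(r_0)\ge0$. By (b) and Lemma~\ref{Lap}, $(\partial+3)^2\chi\ge-\frac32\kappa$ on $[r_0,2)$. Hence, on that interval,
\[
\chi(r)\ge-\frac{3\kappa}2\int_0^{r-r_0}xe^{-3x}dx\ge-\frac\kappa{2e}\Bigl(r-\frac23\Bigr)\ge-\frac{\kappa r}{3e}\ge-\frac{\kappa r}8 .
\]
Therefore $(\kappa-\partial^2)(\phi+r/8)\ge0$ on $(r_1,r_2)$. The maximum principle gives $\phi\ge-r/8$ there, and \eqref{pattern} is proved.

\medskip
\emph{Step 3: choice of $P$.} We may assume that $q_4>0$, since otherwise we can replace $q_4$ by a positive point of $\supp\nu$. We may also assume that one of $q_1,q_2,q_3$ is zero: take $q_1=0$ if $q_2>0$, and $q_3=0$ if $q_2<0$. These changes preserve \eqref{alt}.

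First let $z_1>0$. Choose $P\ne0$ with $P(z_1)=P(z)=P'(2)=0$. The function $r^2P'$ is a nonzero combination of three powers $r^{e_i+1}$, where $-1<e_1<e_2<e_3=q_4$. It vanishes at $2$ and at some $r_*\in(z_1,z)$. By Descartes' rule these zeros are simple, there are no others, and we can normalize its coefficients to have the signs $-,+,-$. Then $P$ decreases on $(0,r_*)$, increases on $(r_*,2)$, and then decreases to $-\infty$. So $P$ has three positive zeros and is alternating. Also $P\phi\ge0$ on $(0,z)$.

The function $\Phi(r)=r^2P'(r)/(2-r)$ is analytic and positive on $(r_*,\infty)$. We show that it increases there. Let $\eta=\max(e_1,0)$ and $C>0$, and consider
\[
r^2P'(r)-Cr^\eta(2-r).
\]
Its terms with negative coefficients have the exponents $\eta$, $e_1+1$ and $e_3+1$. Those with positive coefficients have the exponents $\eta+1$ and $e_2+1$, which lie in $[e_1+1,e_3+1)$. Since $\eta<e_1+1$, there are at most two sign changes. One zero is $r=2$, so the equation $r^{-\eta}\Phi(r)=C$ has at most one solution. As $\Phi(r_*)=0$, the function $r^{-\eta}\Phi$ increases on $(r_*,\infty)$, and so does $\Phi$.

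If $z_1=0$, take a limit of these functions $P$ as $z_1\downarrow0$, normalized by $\sum|\alpha_i|=1$. In both cases we obtain an alternating $P\ne0$ with $P(z)=0$ and $P\phi\ge0$ on $(0,z)$, for which $\Phi$ is nonnegative and nondecreasing on $[z,\infty)$. By analyticity, $\Phi(2)>0$.

\medskip
\emph{Step 4: conclusion.} Integrating by parts and using \eqref{pattern}, we get
\[
\int_0^\infty P\phi\ge\int_z^\infty P'D\ge\int_1^\infty\Phi(r)\,\frac{2-r}{r^2}\,D(r)\,dr .
\]
We have \eqref{Dlow} on $[1,2]$, and $D=-g$ on $[2,\infty)$. By the monotonicity of $\Phi$, the last integral is at least $\Phi(2)$ times
\[
\int_2^\infty\frac{r-2}{r^2}\,g(r)\,dr-\int_{5/4}^2\frac{(2-r)(r-\frac54)}{4r^2}\,dr .
\]
The first integral equals $\log\frac{1+\sqrt5}2+4-2\sqrt5>0.009$. The second equals $\frac{13}{16}\log\frac85-\frac38<0.007$. Hence $\int P\phi>0$, and Proposition~\ref{key} is proved. \qed

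\subsection{The proof of Lemma~\ref{elem}}\label{a:elem}

(a) For $t\le4/9$ we have $Q>\kappa y^2$ and $\partial^2Q<\kappa(4+12t)$. Hence
\[
(\log\beta)''\le-\frac1t-\frac{9(1-t)}{y^2}+\frac{4+12t}{y^2}=\frac{20t^2-7t-1}{ty^2}<0 .
\]

(b) Differentiation gives $(\partial+3)^2\gamma=3y^{-9/2}Q_0$ and $(\partial+3)^2\gamma''=45y^{-13/2}Q_1$, where
\begin{align*}
Q_0&=6-6r-18r^2+38r^3-24r^4+9r^5,\\
Q_1&=-6+26r+66r^2-146r^3+24r^4+71r^5-48r^6+12r^7 .
\end{align*}
With $r=\frac23+x$ and $x\ge0$ we have $\sqrt y\ge6/5$ and
\begin{align*}
Q_0&=\tfrac{46}{27}+\tfrac{10}9x+\tfrac{62}3x^2+14x^3+6x^4+9x^5,\\
\tfrac25y^4&\ge1.74+6.4x+13.7x^2+18.8x^3+18x^4+13x^5 .
\end{align*}
So $\frac25y^4-Q_0\ge x(5.2-7x+4.8x^2)\ge0$, and $(\partial+3)^2\gamma\le1$.

With $r=1+x$ we have $y^{13/2}\ge(2r)^{13/2}\ge90(1+x)^{13/2}$ and
\[
Q_1=-1-33x+14x^2+120x^3+79x^4+35x^5+36x^6+12x^7 .
\]
For $-1/3\le x\le0$,
\[
-Q_1\le1+33x-\tfrac{40}3x\le1+\tfrac{13}2x\le(1+x)^{13/2}.
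\]
For $x\ge0$,
\[
-Q_1\le1+33x\le2.6\,(1+6.5x+17.8x^2)\le2.6\,(1+x)^{13/2}.
\]
Thus $-(\partial+3)^2\gamma''\le1.3\le\kappa/2$, and (b) follows.

(c) Let $F(r)=0.934/r-g(r)+r/4$. It is convex, because $r^3g''\le12r^5y^{-7/2}<1.5<2\cdot0.934$. Moreover, $F(5/4)>0.8159$ and $0<F'(5/4)<0.01$. So $F\ge0.8134>13/16$ on $[1,2]$, which is (c). \qed

\end{document}
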